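# Positive Smoothing with Tapered Coiflet Series.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The penalized least squares wavelet smoother multiplies the coefficients of level $j$ by $1/(1+\lambda 2^{2\delta j})$. We ask whether, in a basis other than Haar's, it can be an average of the data with positive weights. There is a small absolute constant $\delta_0>0$ such that, for any prescribed order and finite regularity, some compactly supported orthonormal coiflet makes all the weights of the periodic smoother positive, for every dyadic sample size, every $\lambda>0$ and every $0<\delta\le\delta_0$. On the line, these wavelets are the eigenfunctions of a stable-like Markov semigroup. We also show that each multiresolution analysis has a critical exponent $\delta^*$ for positivity on the line, and that no positive level-dependent shrinkage other than the identity has bias of order higher than $2\delta^*$. For compactly supported scaling functions of class $C^r$, $r=2,3,\dots$, one has $\delta^*\le 1/2+2\cdot4^{-r}$. The exponent lies in $[1/10,1/8)$ for the Franklin wavelet and is zero for Daubechies' wavelets of large order.

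*Keywords and phrases:* Nonparametric regression, coiflets, penalized least squares, positive kernels, Abel summation, Gibbs phenomenon, Dirichlet forms.

## 1. Introduction and summary.

Suppose that we observe $Y_i=g(i/m)+\epsilon_i$, $i=0,\dots,m-1$, where $m=2^n$ and the errors have mean zero. Antoniadis (1996) proposed to estimate $g$ by least squares, with a Sobolev penalty written in terms of coiflet coefficients. The solution is a tapered wavelet series. With periodic boundary conditions and coarsest level $0$, the vector of fitted values is $M_{n,\lambda,\delta}\mathbf Y$, where

$$M_{n,\lambda,\delta}=W^{T}DW. \tag{1.1}$$

Here $W$ is the orthogonal discrete wavelet transform. The diagonal matrix $D$ keeps the scaling coefficient and multiplies the wavelet coefficients of level $j=0,\dots,n-1$ by $(1+\lambda2^{2\delta j})^{-1}$. The corresponding operator on $L^2(\mathbb R)$ is

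$$S_{\lambda,\delta}=\sum_{j\in\mathbb Z}\frac{1}{1+\lambda2^{2\delta j}}\,Q_j,\qquad\lambda,\delta>0, \tag{1.2}$$

where $Q_j$ projects onto the wavelets of level $j$.

Each fitted value is a combination of the observations whose weights add up to one. Can these weights all be nonnegative? If so, nonnegative data have a nonnegative fit, proportions stay in $[0,1]$, and there is no overshoot at a jump.

For the Fourier taper $(1+\lambda|\xi|^{2\delta})^{-1}$ the kernel is positive when $\delta\le1$. For the Haar basis it is nonnegative for every $\delta$, since the smoother is a mixture of histograms. This is the mechanism behind the ultrametric Markov semigroups; see Kozyrev (2002) and Bendikov, Grigor'yan, Pittet and Woess (2014).

For a smooth wavelet one might expect a negative answer. The projection kernels change sign and show a Gibbs phenomenon (Kelly (1996), Shim and Volkmer (1996)). Moreover, the taper is constant over a whole octave. For the Shannon wavelet, (1.2) is therefore a discontinuous Fourier multiplier and is never positive.

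Positivity has been obtained by other means. Walter and Shen (1998) replace the scaling function by a nonnegative combination of its translates, which gives up orthogonality. Shim and Jung (2002) construct a positive summability kernel for Meyer's band-limited wavelets. We know of no earlier nontrivial positive smoother that is diagonal in a continuous, compactly supported, orthonormal wavelet basis.

Our main result, Theorem 3.1, is that (1.1) and (1.2) are such smoothers for suitable coiflets of any order and any finite regularity, provided that $\delta$ is below an absolute constant. It rests on an analogue of the positivity of the Poisson kernel: the Abel means of the multiresolution projections, taken over the scales, can have a strictly positive kernel. The proof uses one finite computation with elementary functions, reported in Table 5.1. We do not estimate the lengths of the filters.

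Section 2 relates the smoother to the Abel means, and Section 3 constructs the coiflets. Section 4 shows that the tapers (1.2) have the best order of bias among positive tapers, and that a restriction on $\delta$ is unavoidable. Section 5 contains the numerical values and treats two classical families of wavelets.

## 2. Orthogonal wavelets and their Abel means.

We refer to Daubechies (1992) for the general theory. Let $\phi$ and $\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis $(V_j)$. Put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and similarly for $\psi$. Let $P_j$ be the projector onto $V_j$, so that $Q_j=P_{j+1}-P_j$. The filter $H$, defined by $\hat\phi(2\xi)=H(\xi)\hat\phi(\xi)$, satisfies

$$|H(\xi)|^2+|H(\xi+\pi)|^2=1. \tag{2.1}$$

Conversely, let $H$ be a trigonometric polynomial with real coefficients that satisfies (2.1), has $H(0)=1$, and has no zero in $[-\pi/2,\pi/2]$. Then $\prod_{i\ge1}H(2^{-i}\xi)$ is the Fourier transform of a real, compactly supported, orthonormal scaling function (Daubechies (1992), Section 6.3).

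A compactly supported $\phi$ is a *coiflet of order* $L$ if $H(\xi)=1+\mathcal O(\xi^L)$ and $H(\pi+\xi)=\mathcal O(\xi^L)$. Equivalently, the moments of $\phi$ of orders $1,\dots,L-1$ and those of $\psi$ of orders $0,\dots,L-1$ vanish. An operator is *positive* if it preserves nonnegative functions.

Throughout, $\alpha=2\delta$ and $w_p(t)=(1+|t|)^{-p}$. We call $\phi$ *admissible* if it is continuous, has integral one, and

$$\|\phi\|_*=\sup_x|\phi(x)|/w_{3/2}(x)<\infty .$$

Then $\sum_k\phi(x-k)=1$. The kernel of $P_j$ is $K_j(x,y)=2^jK(2^jx,2^jy)$, with $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$, and its integral in $y$ is one. Define

$$F_\delta=\sum_{j\le0}2^{j\alpha}K_j,\qquad \Gamma_\delta(k,l)=\iint F_\delta(x,y)\phi_{1,k}(x)\phi_{1,l}(y)\,dx\,dy,$$

and let $J_\delta=\sum_{j\in\mathbb Z}2^{j\alpha}K_j$ wherever this series converges.

**Lemma 2.1.** *Let $\phi$ be admissible and $0\le\delta\le1/8$. Then $|F_\delta(x,y)|\le Cw_{1+\alpha}(x-y)$. If $\tilde\phi$ is admissible and $\|\tilde\phi-\phi\|_*\le\varepsilon\le1$, then*

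$$|\tilde F_\delta-F_\delta|(x,y)\le C\varepsilon\, w_{1+\alpha}(x-y),\qquad|\tilde\Gamma_\delta-\Gamma_\delta|(k,l)\le C\varepsilon\, w_{1+\alpha}(k-l).$$

*The constant $C$ depends only on $\|\phi\|_*$.*

**Proof.** For $1\le p\le3/2$ we have $w_{3/2}*w_p\le Cw_p$, and likewise when the integral is replaced by a sum over the integers. Hence $|K|\le Cw_{3/2}(x-y)$ and $|\tilde K-K|\le C\varepsilon w_{3/2}(x-y)$. Splitting the sum at $2^i=1+|t|$ gives

$$\sum_{i\ge0}2^{-i(1+\alpha)}w_{3/2}(2^{-i}t)\le Cw_{1+\alpha}(t),\qquad0\le\alpha\le1/4 .$$

This proves the bounds for $F_\delta$. Two more convolutions give the bound for $\Gamma_\delta$. ∎

For any $\delta>0$, the penalty operator truncated at level $N$ is

$$A_N=\sum_j2^{\alpha\min(j,N)}Q_j=(1-2^{-\alpha})\sum_{j\le N}2^{j\alpha}(I-P_j)=2^{N\alpha}(I-G_N). \tag{2.2}$$

The operator $G_N$ is an Abel mean of the projectors. It is a contraction, with kernel $(1-2^{-\alpha})2^NF_\delta(2^Nx,2^Ny)$. For any contraction $G$ and any $\eta>0$,

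$$\big(I+\eta(I-G)\big)^{-1}=\sum_{p\ge0}\frac{\eta^p\,G^p}{(1+\eta)^{p+1}},\qquad e^{-\eta(I-G)}=e^{-\eta}\sum_{p\ge0}\frac{\eta^pG^p}{p!}. \tag{2.3}$$

The kernels $K_j$ also act on functions of period one. There $P_j$ is the projector onto the periodized space $V_j^{\rm per}$ for $j\ge0$, and onto the constants for $j\le0$. Using the last two expressions in (2.2), we see that $M_{n,\lambda,\delta}$ is the matrix of $(I+\lambda A_{n-1})^{-1}$ on $V_n^{\rm per}$, in the basis of periodized functions $\phi_{n,k}$.

**Lemma 2.2.** *Let $\phi$ be admissible and $0<\delta\le1/8$.*

*(i) If $\Gamma_\delta(k,l)>0$ for all $k,l$, then every $M_{n,\lambda,\delta}$ has strictly positive entries, and its rows and columns sum to one.*

*(ii) Suppose that $c_1\le F_\delta(x,y)/w_{1+\alpha}(x-y)\le c_2$, with $c_1>0$. Then $S_{\lambda,\delta}$ and $\sum_j\exp(-t2^{j\alpha})Q_j$, $t>0$, are positive and preserve the inequalities $0\le f\le1$. Moreover, $c_1\le|x-y|^{1+\alpha}J_\delta(x,y)\le c_2$ for $x\ne y$, and for every real $f\in L^2(\mathbb R)$,*

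$$\sum_{j,k}2^{2\delta j}\langle f,\psi_{j,k}\rangle^2=\frac{1-2^{-2\delta}}2\iint\big(f(x)-f(y)\big)^2J_\delta(x,y)\,dx\,dy. \tag{2.4}$$

**Proof.** (i) The matrix of $G_{n-1}$ on $V_n^{\rm per}$ has entries $(1-2^{-\alpha})\sum_p\Gamma_\delta(k,l+2^np)>0$. It is symmetric and fixes the constant vector. Apply (2.3).

(ii) The kernel of $G_N$ is nonnegative and has integral one. The first assertion follows from (2.3) by taking strong limits as $N\to\infty$.

Next, $J^{(N)}=\sum_{j\le N}2^{j\alpha}K_j$ lies between $c_1$ and $c_2$ times $(2^{-N}+|x-y|)^{-1-\alpha}$. It converges to $J_\delta$ off the diagonal, since $1+\alpha<3/2$. By (2.2), $\langle A_Nf,f\rangle$ equals the right side of (2.4) with $J^{(N)}$ in place of $J_\delta$. Let $N\to\infty$, using dominated convergence if the right side of (2.4) is finite, and Fatou's lemma otherwise. ∎

## 3. Coiflets with a positive taper.

We can now state the main result.

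**Theorem 3.1.** *There are absolute constants $\delta_0,c_1,c_2>0$ with the following property. For any positive integers $r$ and $L$, there is a real, compactly supported, orthonormal coiflet of order $L$ and class $C^r$ such that, for all $0<\delta\le\delta_0$:*

*(a) for all $x$ and $y$,*

$$\frac{c_1}{(1+|x-y|)^{1+2\delta}}\le\sum_{j\le0}2^{2\delta j}K_j(x,y)\le\frac{c_2}{(1+|x-y|)^{1+2\delta}};$$

*(b) for all $n\ge1$ and $\lambda>0$, the matrix $M_{n,\lambda,\delta}$ is doubly stochastic with strictly positive entries, so every fitted value lies between $\min_iY_i$ and $\max_iY_i$;*

*(c) $S_{\lambda,\delta}$ is positive for all $\lambda>0$, and (2.4) holds with $c_1\le|x-y|^{1+2\delta}J_\delta(x,y)\le c_2$.*

It is classical that the left side of (2.4) is *equivalent* to a squared Sobolev seminorm. Part (c) says that it is *equal* to the Dirichlet form of a stable-like jump process, in the sense of Chen and Kumagai (2003). The generator of this process has the compactly supported $C^r$ functions $\psi_{j,k}$ as a complete orthonormal system of eigenfunctions.

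We first prove the lower bound in (a) for one band-limited wavelet, and then approximate that wavelet by coiflets. Let $\phi_M$ be the Meyer scaling function with $\hat\phi_M=\cos\vartheta$, where

$$\vartheta(\xi)=\begin{cases}0,&|\xi|\le2\pi/3,\\ \frac34|\xi|-\frac\pi2,&2\pi/3\le|\xi|\le4\pi/3,\\ \pi/2,&|\xi|\ge4\pi/3.\end{cases}$$

The derivative of $\hat\phi_M$ has bounded variation. Hence $|\phi_M|\le Cw_2$, and $\phi_M$ is admissible.

**Lemma 3.1.** *There are $c>0$ and $\delta_0\in(0,1/8]$ such that, for $\phi_M$, one has $F_\delta(x,y)\ge c\,w_{1+\alpha}(x-y)$ for all $x,y$ and all $0\le\delta\le\delta_0$.*

**Proof.** *Reduction to $\delta=0$.* Let $\Delta=\max(1,|x-y|)$ and $v_i=2^{-i}\Delta$. Then

$$\Delta^{1+\alpha}F_\delta(x,y)=\sum_{i\ge0}v_i^{1+\alpha}K(2^{-i}x,2^{-i}y).$$

The derivative of this expression in $\alpha$ has modulus at most $C\sum_iv_i^{1+\alpha}|\log v_i|\,w_{3/2}(v_i)$. This is bounded uniformly in $x$, $y$ and $0\le\alpha\le1/4$. It is therefore enough to bound $\Delta F_0$ away from zero.

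*The kernel.* Poisson's formula gives

$$K(x,y)=\frac1{2\pi}\sum_{l=-1}^1e^{i\pi l(x+y)}\int\hat\phi_M(\eta+\pi l)\,\hat\phi_M(\eta-\pi l)\,e^{i\eta(x-y)}\,d\eta .$$

For $l=\pm1$, the product of the two transforms is $\frac12\cos(3\eta/2)$ on $|\eta|\le\pi/3$, and zero elsewhere. For $l=0$ we integrate by parts. Put

$$\chi(t)=\int_0^{\pi/2}\cos v\,\cos\tfrac{2tv}3\,dv=\frac{\cos(\pi t/3)}{1-4t^2/9},$$

$$a(t)=\tfrac23t\,\chi(t)=\int_0^{\pi/2}\sin v\,\sin\tfrac{2tv}3\,dv,\qquad b(t)=\chi(t)\sin\pi t,$$

and $\kappa(t,\theta)=b(t)+a(t)\cos\theta$. The result is $\pi|x-y|K(x,y)=\kappa(|x-y|,\pi(x+y))$, and so

$$\pi|x-y|\,F_0(x,y)=\sum_{i\ge0}\kappa\big(2^{-i}|x-y|,\,2^{-i}\pi(x+y)\big). \tag{3.1}$$

For $0\le t\le1/2$ we have $\chi(t)\ge3/4$ and $\sin\pi t\ge2t$, whence $\kappa(t,\theta)\ge t$. For $0\le t\le1$ we have $\kappa(t,\theta)\ge-2t/3$. Thus $F_0\ge1/(3\pi)$ when $|x-y|\le1$.

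*Reduction to one octave.* If $|x-y|>1$, write $|x-y|=2^{-p}t$ and $\pi(x+y)=2^{-p}\theta$, with $t\in[2,4]$ and an integer $p\le1$. Set

$$a_i=a(2^{-i}t),\qquad b_i=b(2^{-i}t),\qquad z_i=\cos(2^{-i}\theta).$$

Then (3.1) equals $\Sigma_p=\sum_{i\ge p}(b_i+a_iz_i)$. Since $|\kappa(v,\cdot)|\le3/(2v-3)$ for $v>3/2$, the moduli of the terms with $i\le-2$ add up to at most

$$E(t)=\frac3{8t-3}+\frac6{16t-3}.$$

It remains to bound $\Sigma_1$, $\Sigma_0$ and $\Sigma_{-1}-E$ away from zero, for $t\in[2,4]$ and $\theta\in\mathbb R$.

*Elimination of $\theta$.* Two consecutive cosines cannot both be close to $-1$. Indeed $z_{i-1}=2z_i^2-1$, so that

$$z_{i-1}+2z_i\ge-3/2. \tag{3.2}$$

For $i\ge2$ let $\beta_i=\frac12\sum_{k\ge0}(-\frac12)^ka_{i+k}$. Then $2\beta_i+\beta_{i+1}=a_i$, and $\beta_i\ge0$ because $a$ is nonnegative and increasing on $[0,1]$. Multiplying (3.2) by $\beta_i$ and summing over $i\ge2$ gives $\Sigma_1\ge d+uz_1$, where

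$$d=\sum_{i\ge1}b_i-\frac12\Big(\beta_2+\sum_{i\ge2}a_i\Big),\qquad u=a_1-\beta_2. \tag{3.3}$$

Since $a_0>0$, completing the square in $z_1$ yields

$$\begin{aligned}\Sigma_1&\ge d-|u|,\\ \Sigma_0&\ge d+b_0-a_0-\frac{u^2}{8a_0},\\ \Sigma_{-1}-E&\ge d+b_0+b_{-1}-a_0-|a_{-1}|-\frac{u^2}{8a_0+24\zeta}-E,\end{aligned} \tag{3.4}$$

with $\zeta=0$.

When $a_{-1}<0$ we may instead take $\zeta=-a_{-1}$, provided that $|u|\le\min(2a_0,a_0+3\zeta)$. To see this, put $z=|z_1|$. As $z_{-1}=1-8z^2(1-z^2)$,

$$uz_1+a_0z_0-\zeta z_{-1}\ge-a_0-\zeta+z\big[-|u|+2a_0z+8\zeta z(1-z^2)\big].$$

For $z\le1/2$, the last term is at least $-|u|z+(2a_0+6\zeta)z^2\ge-u^2/(8a_0+24\zeta)$. On $[1/2,1]$ the bracket is concave, and it is nonnegative at both ends.

*Interpolation in $t$.* Table 5.1 gives a positive lower bound $R$ for all three right sides of (3.4), at fourteen points from $t=2$ to $t=4$. The integral formulas for $\chi$ and $a$ show that

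$$|\partial_t^2\kappa|\le\pi^2+\frac49\int_0^{\pi/2}v^2(\cos v+\sin v)\,dv<10.6 .$$

Also $\sum_{i\ge-1}4^{-i}=16/3$, and $E$ is convex. For fixed $\theta$, each of $\Sigma_1$, $\Sigma_0$ and $\Sigma_{-1}-E$ therefore has second derivative at most $57$ in $t$.

Take consecutive points of the table, at distance $h$, with bounds $R'$ and $R''$. At relative position $v\in[0,1]$ between them, each of the three functions is at least

$$(1-v)R'+vR''-28.5\,h^2v(1-v).$$

We have $R'/v+R''/(1-v)\ge(\sqrt{R'}+\sqrt{R''})^2$, so this quadratic has a positive minimum as soon as

$$\sqrt{R'}+\sqrt{R''}>5.34\,h. \tag{3.5}$$

All thirteen intervals of the table satisfy (3.5). ∎

The next lemma provides the approximation. The use of loop groups to approximate filters while keeping their zeros is due to Lawton (2004), and the estimate of the infinite product follows Daubechies (1992), Section 7.1. We give a full proof because we need convergence in the norm $\|\cdot\|_*$.

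**Lemma 3.2.** *Let $\phi$ be admissible, with a filter $H$ that is $C^\infty$, even, nonnegative, and positive on $[-\pi/2,\pi/2]$. Suppose that $H(\xi)=\cos^L(\xi/2)B(\xi)$, where $L\ge2$ is even, $B$ is smooth, and*

$$\sup_{N\ge1}\,\sup_\xi\,\prod_{i=1}^NB(2^{-i}\xi)<\infty. \tag{3.6}$$

*Then, for every $0<r<L-1$, there are coiflets $\phi_\nu$ of order $L$ and Hölder class $C^r$ such that $\|\phi_\nu-\phi\|_*\to0$.*

**Proof.** *The filters.* For any $\pi$-periodic map $U$ into $SU(2)$, the function $H_U=(U_{11}+e^{-i\xi}U_{21})/\sqrt2$ satisfies (2.1). Let $\mathcal P$ be the group of those maps whose entries are trigonometric polynomials with real coefficients. The matrices

$$X_k(\xi)=\begin{pmatrix}0&-e^{-2ik\xi}\\e^{2ik\xi}&0\end{pmatrix}$$

satisfy $X_k^2=-I$. Hence $\exp(tX_k)\in\mathcal P$ for real $t$.

Put $\omega(\xi)=\arcsin\{(H(\xi)-H(\xi+\pi))/\sqrt2\}$. This function is smooth and even, $\omega(\xi+\pi)=-\omega(\xi)$, and $H=(\cos\omega+\sin\omega)/\sqrt2$. Thus $e^{i\xi}\omega(\xi)=\sum_k\omega_ke^{2ik\xi}$, with real, rapidly decreasing coefficients. The first column of $U=\exp(\sum_k\omega_kX_k)$ is $(\cos\omega,e^{i\xi}\sin\omega)^T$, so $H_U=H$.

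Truncate the series and apply Lie's product formula. The latter converges locally uniformly for complex $\xi$, and hence with all derivatives. We obtain $U_\nu\in\mathcal P$ with $U_\nu\to U$ in $C^\infty$.

We now restore the moments. Consider the Taylor expansions at $0$, modulo $\xi^L$, of smooth maps $V$ into $SU(2)$ with $V(-\xi)=\overline{V(\xi)}$. They form a finite-dimensional Lie group. Its Lie algebra consists of the sums $\sum_{l<L}\xi^lY_l$ with $Y_l\in\mathfrak{su}(2)$, where $Y_l$ is real for even $l$ and purely imaginary for odd $l$.

By Vandermonde's determinant, the expansions of $X_0,\dots,X_{L-1}$ span the off-diagonal elements of this algebra. Conjugation by the plane rotation of angle $\pi/4$ turns the purely imaginary off-diagonal matrices of $\mathfrak{su}(2)$ into the diagonal ones. These $X_k$ and their conjugates, say $Z_1,\dots,Z_{2L}$, therefore span the algebra. So the map sending $(t_1,\dots,t_{2L})$ to the expansion of $\prod_p\exp(t_pZ_p)\in\mathcal P$ is a submersion at $0$.

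For large $\nu$ it follows that there is $V_\nu\in\mathcal P$ with the same expansion as $UU_\nu^{-1}$, and with $V_\nu\to I$ in $C^\infty$. The filters $H_\nu=H_{V_\nu U_\nu}$ converge to $H$ in $C^\infty$. Their derivatives of order less than $L$ agree with those of $H$ at $0$ and at $\pi$.

By (2.1) and $H\ge0$, we have $H(\xi)=1+\mathcal O(\xi^{2L})$. For large $\nu$, $H_\nu$ has no zero in $[-\pi/2,\pi/2]$. It is then the filter of a coiflet $\phi_\nu$ of order $L$.

*The scaling functions.* By Taylor's formula, $B_\nu=H_\nu/\cos^L(\xi/2)$ tends to $B$ uniformly. Moreover,

$$|\hat\phi_\nu(\xi)|=\Big|\frac{\sin(\xi/2)}{\xi/2}\Big|^L\prod_{i\ge1}|B_\nu(2^{-i}\xi)|.$$

Fix $0<\varepsilon<\min(1/2,L-1-r)$. By (3.6) there is an $N$ such that $\sup_\xi\prod_{i\le N}|B_\nu(2^{-i}\xi)|\le2^{N\varepsilon}$ for all large $\nu$. Group the factors with $|2^{-i}\xi|>1$ into blocks of length $N$. The product of the other factors is uniformly bounded, since $|B_\nu(\eta)|\le\cos^{-L}(\eta/2)$ for $|\eta|\le1$ and fewer than $N$ factors with larger argument remain. Hence

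$$|\hat\phi_\nu|\le Cw_{L-\varepsilon}, \tag{3.7}$$

with $C$ independent of $\nu$. In particular $\phi_\nu\in C^r$.

Since $|H_\nu|\le1$, Leibniz' rule shows that each derivative of $\hat\phi_\nu$ is bounded uniformly in $\nu$. On unit intervals, apply the interpolation inequality

$$\|f''\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{3/4}\|f^{(8)}\|_\infty^{1/4}\big).$$

With (3.7) it gives $|\hat\phi_\nu''|\le Cw_{9/8}$, and therefore $|\phi_\nu|\le Cw_2$. Finally, $\hat\phi_\nu\to\hat\phi$ pointwise, so (3.7) implies that $\phi_\nu\to\phi$ uniformly. These two facts give $\|\phi_\nu-\phi\|_*\to0$. ∎

**Proof of Theorem 3.1.** For $\phi_M$, any $f\in V_0$ has its spectrum in $[-4\pi/3,4\pi/3]$, where $\hat\phi_M(\xi/2)=1$. Thus $\langle f,\phi_{1,k}\rangle=2^{-1/2}f(k/2)$, and

$$\Gamma_\delta(k,l)=\tfrac12F_\delta(k/2,l/2).$$

By Lemmas 3.1, 2.1 and 2.2, conclusions (a)–(c) hold, with fixed constants, for every admissible scaling function in a $\|\cdot\|_*$-neighbourhood of $\phi_M$. We show that this neighbourhood contains the required coiflets. We may assume that $L$ is even and $L>r+1$.

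Steepen the ramps of $\vartheta$ slightly about their midpoints $\pm\pi$, and convolve with a sufficiently narrow even mollifier. This preserves the flat parts and the relation $\vartheta(\pi+\eta)+\vartheta(\pi-\eta)=\pi/2$ for $|\eta|\le\pi/3$. It also keeps the total variation of $\vartheta'$ bounded. The resulting Meyer scaling functions are bounded by $Cw_2$ and tend to $\phi_M$ uniformly. One of them, say $\phi$, is therefore interior to the neighbourhood.

Its filter equals $\hat\phi(2\xi)$ on $[-\pi,\pi]$. It is smooth, even and nonnegative, it is positive on $[-\pi/2,\pi/2]$, and it vanishes near $\pi$. To verify (3.6) it suffices, by periodicity, to take $|\xi|\le2^N\pi$. Then

$$\prod_{i=1}^NH(2^{-i}\xi)=\hat\phi(\xi)/\hat\phi(2^{-N}\xi),$$

which vanishes unless $|\xi|<4\pi/3$. For such $\xi$ we have $\prod_{i\le N}\cos(2^{-i-1}\xi)\ge\sin(\xi/2)/(\xi/2)>1/3$. The supremum in (3.6) is thus at most $3^L$, and Lemma 3.2 completes the proof. ∎

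## 4. The critical exponent.

One may wonder whether some other choice of level-dependent weights would do better than (1.2). The following result shows that it cannot, as far as the order of the bias is concerned. The proof is a form of Bochner's subordination, with dyadic dilations in place of time.

**Theorem 4.1.** *To each real orthonormal multiresolution analysis there corresponds $\delta^*\in[0,\infty]$ such that:*

*(i) for any $\lambda,\delta>0$, the operator $S_{\lambda,\delta}$ is positive if and only if $\delta\le\delta^*$;*

*(ii) if $T=\sum_jh_jQ_j\ne I$ is positive, with $-1\le h_j\le1$ and $1-h_j=\mathcal O(2^{sj})$ as $j\to-\infty$ for some $s>0$, then $s\le2\delta^*$.*

To interpret (ii), move the cut-off to level $l$ by setting $T_l=\sum_jh_{j-l}Q_j$. On the ball $\sum_j2^{2sj}\|Q_jf\|^2\le1$, the maximal bias is

$$\sup_f\|f-T_lf\|=2^{-ls}\sup_j2^{-js}(1-h_j).$$

For a positive taper this is of order $2^{-ls}$ only if $s\le2\delta^*$. In that case (1.2), with $\delta=s/2$, is positive and attains this order.

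**Proof of Theorem 4.1.** Let $T$ and $s$ be as in (ii), and let $0<\alpha<s$. Each $T_l$ is conjugate to $T$ by a dilation, so it is a positive contraction. Hence

$$C_N=\sum_{|l|\le N}2^{l\alpha}(I-T_l)$$

has the form $\eta(I-G)$, with $G$ a positive contraction. Its eigenvalue on level $j$ is $2^{j\alpha}\sum_{|i-j|\le N}2^{-i\alpha}(1-h_i)$. This tends to $c\,2^{j\alpha}$, where $c=\sum_i2^{-i\alpha}(1-h_i)\in(0,\infty)$.

By (2.3), the operators $(I+\lambda C_N/c)^{-1}$ are positive, and so is their strong limit $S_{\lambda,\delta}$. Thus $S_{\lambda,\delta}$ is positive for every $\lambda>0$ and every $\delta<s/2$.

Define $\delta^*$ as the supremum of the $\delta$ for which some $S_{\lambda,\delta}$ is positive, and as zero if there is none. Then (ii) follows. Taking for $T$ a positive $S_{\lambda',\delta'}$, with $s=2\delta'$, gives positivity for all $\lambda$ and all $\delta<\delta^*$. The endpoint follows from strong continuity in $\delta$. ∎

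The Haar basis has $\delta^*=\infty$, and the coiflets of Theorem 3.1 have $\delta^*\ge\delta_0$.

For upper bounds we use a necessary condition. Let $\phi$ be admissible with exponential decay, and put $h_j=(1+\lambda2^{j\alpha})^{-1}$. Summation by parts gives

$$S_{\lambda,\delta}=\lambda(1-2^{-\alpha})\sum_j2^{j\alpha}h_{j-1}h_j\,P_j.$$

The corresponding series of kernels converges locally uniformly off the diagonal. Divide by $\lambda$ and let $\lambda\to0$. By dominated convergence,

$$0<\delta\le\delta^*\quad\Longrightarrow\quad J_\delta(x,y)\ge0\ \text{ for all }x\ne y. \tag{4.1}$$

**Theorem 4.2.** *Let $\phi$ be admissible and compactly supported, let $\delta>0$, and put $\mu=|H(2\pi/3)|^2$. Suppose either that $\delta\le\delta^*$, or that $M_{n,\lambda,\delta}$ has nonnegative entries for all $n$ and $\lambda$. Then*

$$4^\delta(1-4\mu)\le2-5\mu. \tag{4.2}$$

*If, in addition, $\phi\in C^r$ for an integer $r\ge2$, then $\delta\le\frac12+2\cdot4^{-r}$.*

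**Proof of Theorem 4.2.** Let $\Phi(t)=\int\phi(x)\phi(x+t)\,dx$. It equals one at zero and vanishes at the other integers. We first show that

$$\gamma_k=\sum_{i\ge0}2^{-i(1+\alpha)}\Phi(2^{-i}k)\ge0,\qquad k\in\mathbb Z\setminus\{0\}. \tag{4.3}$$

The function $x\mapsto K_j(x,x+k)$ is periodic, with mean $2^j\Phi(2^jk)$. Hence $\gamma_k$ is the mean value of $J_\delta(x,x+k)$. Under the first assumption, (4.3) therefore follows from (4.1).

Under the second assumption, let $\lambda\to0$. By (2.2), the matrix of $\sum_{i\ge1}2^{-i\alpha}P_{n-i}$ on $V_n^{\rm per}$ is nonnegative off the diagonal. The mean of the $k$th cyclic diagonal of $P_{n-i}$ has modulus at most one, and it equals $2^{-i}\Phi(2^{-i}k)$ for fixed $i$ and large $n$. Letting $n\to\infty$ gives (4.3) again.

Put $q=4^\delta$, and define $\gamma_0$ by the same series, so that $\gamma_0=2q/(2q-1)$. Poisson's formula and orthonormality give

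$$\sum_k\gamma_ke^{-ik\xi}=\sum_{p\ge0}q^{-p}\prod_{l=0}^{p-1}|H(2^l\xi)|^2 .$$

The right side equals $q/(q-1)$ at $\xi=0$, and $q/(q-\mu)$ at $\xi=\pm2\pi/3$. Adding these three values,

$$\frac q{q-1}+\frac{2q}{q-\mu}=3\sum_k\gamma_{3k}\ge3\gamma_0=\frac{6q}{2q-1}.$$

This rearranges to (4.2).

For the last assertion we use the standard invariant cycle argument (Daubechies (1992), Section 7.1). By orthonormality, $\hat\phi(\xi_0)\ne0$ for some $\xi_0\in2\pi/3+2\pi\mathbb Z$. Now $|\hat\phi(2^N\xi_0)|^2=\mu^N|\hat\phi(\xi_0)|^2$, while $\hat\phi(\xi)=\mathcal O(|\xi|^{-r})$. Thus $\mu\le4^{-r}\le1/16$. Then (4.2) gives $4^\delta\le2(1+2\mu)$, and so $\delta\le1/2+2\mu$. ∎

The optimal rates of Antoniadis (1996) are stated for $\delta>1/2$. Theorem 4.2 shows that, for any fixed $\delta$ in that range, every sufficiently regular coiflet produces negative weights for some $n$ and $\lambda$.

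## 5. Computations and examples.

We begin with the values used in Lemma 3.1. They involve only the explicit functions $a$, $b$ and $E$. For $0\le v\le1/2$ one has $|b(v)-\pi v|\le6v^3$ and $|a(v)-2v/3|\le v^3$. Replacing $a$ and $b$ by these linear functions in the terms $i\ge9$ of (3.3) therefore changes $d$ and $u$ by less than $10^{-5}$, and leaves finite sums and geometric series.

| $t$ | $d$ | $u$ | $b_0+b_{-1}$ | $a_0$ | $a_{-1}$ | $E$ | $R$ |
|---|---|---|---|---|---|---|---|
| 2 | 2.0570 | 0.4707 | 0 | 0.8571 | 0.2182 | 0.4377 | 0.51 |
| 2.25 | 1.8070 | 0.5118 | 0.4000 | 0.8485 | 0 | 0.3818 | 0.93 |
| 2.5 | 1.5826 | 0.5470 | 0.4871 | 0.8119 | −0.1648 | 0.3386 | 0.72 |
| 2.75 | 1.4239 | 0.5762 | 0.3589 | 0.7500 | −0.2552 | 0.3042 | 0.44 |
| 2.875 | 1.3767 | 0.5883 | 0.1918 | 0.7108 | −0.2704 | 0.2895 | 0.26 |
| 3 | 1.3523 | 0.5988 | 0 | 0.6667 | −0.2667 | 0.2762 | 0.11 |
| 3.0625 | 1.3485 | 0.6035 | −0.0856 | 0.6430 | −0.2583 | 0.2700 | 0.05 |
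| 3.125 | 1.3501 | 0.6077 | −0.1553 | 0.6184 | −0.2460 | 0.2640 | 0.03 |
| 3.1875 | 1.3569 | 0.6115 | −0.2050 | 0.5928 | −0.2301 | 0.2583 | 0.03 |
| 3.25 | 1.3685 | 0.6148 | −0.2336 | 0.5665 | −0.2111 | 0.2529 | 0.06 |
| 3.375 | 1.4045 | 0.6203 | −0.2361 | 0.5117 | −0.1653 | 0.2426 | 0.19 |
| 3.5 | 1.4545 | 0.6240 | −0.1949 | 0.4547 | −0.1123 | 0.2332 | 0.39 |
| 3.75 | 1.5788 | 0.6263 | −0.0952 | 0.3367 | 0 | 0.2164 | 0.78 |
| 4 | 1.7039 | 0.6218 | 0 | 0.2182 | 0.0972 | 0.2018 | 0.96 |

Table 5.1: The quantities in (3.4), to within $10^{-4}$, and a lower bound $R$ for its three right sides.

In every row we take $\zeta=\max(0,-a_{-1})$. The condition $|u|\le\min(2a_0,a_0+3\zeta)$ holds whenever $\zeta>0$. The tightest case of (3.5) is the interval $[3.125,3.1875]$, where $2\sqrt{0.03}>0.346$ and $5.34h<0.334$.

This narrow margin makes our $\delta_0$ small. At lower regularity one can give a simple explicit exponent. Recall that for the Franklin wavelet, $V_0$ is the space of square integrable linear splines with integer knots.

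**Theorem 5.1.** *The Franklin wavelet has $1/10\le\delta^*<1/8$. For each $0<r<1$ there is also a compactly supported coiflet of order two and class $C^r$ with $\delta^*\ge1/10$.*

**Proof.** Let $\tau=2-\sqrt3$. Inverting the Gram matrix of the hat functions gives $K(k,l)=\sqrt3(-\tau)^{|k-l|}$ at integer points. Both $K$ and $F_\delta$ are bilinear on each unit square.

Take $\delta=1/10$ and $\rho=2^{-6/5}$. Let $f_l=\inf_{k\in\mathbb Z}F_\delta(k,k+l)/\sqrt3$, which is finite. The identity $F_\delta(x,y)=K(x,y)+\rho F_\delta(x/2,y/2)$ gives, for $l\ge0$,

$$\begin{aligned}f_{2l}&\ge\tau^{2l}+\rho\min\big\{f_l,\ \tfrac14(f_{|l-1|}+2f_l+f_{l+1})\big\},\\ f_{2l+1}&\ge-\tau^{2l+1}+\tfrac\rho2(f_l+f_{l+1}).\end{aligned} \tag{5.1}$$

With $v=\min\{f_0,(f_0+f_1)/2\}$ we get $f_0\ge1+\rho v$ and $f_1\ge-\tau+\rho v$. Hence $v\ge(1-\tau)/(2-2\rho)>0.648$. Then (5.1) gives, in succession,

$$f_0>1.28,\quad f_1>0.014,\quad f_2>0.077,\quad f_3>0.0005,\quad f_4\ge\tau^4,\quad f_5>0.015,\quad f_6\ge\tau^6 .$$

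(For $f_2$, the second alternative in the minimum would imply $f_2>0.2$.)

Put $v_p=\min\{f_l:l\le2^p+2\}$, so that $v_2\ge\tau^6$. As long as $v_p\ge0$, (5.1) gives $v_{p+1}\ge\rho v_p-\tau^{2^p+3}$. By induction,

$$\rho^{2-p}v_p\ge\tau^6-\sum_{i\ge2}\rho^{1-i}\tau^{2^i+3}>\tau^6/3 .$$

Thus $F_\delta(x,y)\ge c\,w_{6/5}(x-y)$ at integer points, and everywhere by bilinearity. Lemma 2.2 shows that $\delta^*\ge1/10$.

The Franklin filter is $\cos^2(\xi/2)B(\xi)$, with $B(\xi)^2=(2+\cos\xi)/(2+\cos2\xi)$. The products in (3.6) telescope and are at most $\sqrt3$. Lemmas 3.2, 2.1 and 2.2 now give the assertion about coiflets.

For the upper bound, write $J_{1/8}(84,87)/\sqrt3=\sum_{i\in\mathbb Z}2^{-5i/4}k_i$, where $k_i=K(84\cdot2^{-i},87\cdot2^{-i})/\sqrt3$. Bilinear interpolation gives, for $k_0,\dots,k_8$,

$$-0.01924,\ -0.09808,\ 0.04904,\ 0.36603,\ 0.40565,\ 0.43537,\ 0.43289,\ 0.43722,\ 0.43583 .$$

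These nine terms contribute less than $-0.0023$. For $i<0$ we have $k_i=\tau^{3\cdot2^{-i}}$, and these terms contribute less than $0.0009$. Since $k_i\le1$, the terms with $i\ge9$ contribute less than $0.0008$. Therefore $J_{1/8}(84,87)<0$, and (4.1) gives $\delta^*<1/8$. ∎

Our last example shows that the choice of basis in Theorem 3.1 matters.

**Corollary 5.1.** *For all sufficiently large $N$, Daubechies' wavelets with $N$ vanishing moments and filter length $2N$ have $\delta^*=0$.*

**Proof.** Their filters satisfy $|H_N(\xi)|^2=1-c_N\int_0^\xi\sin^{2N-1}v\,dv$, with $c_N=\mathcal O(\sqrt N)$. Hence $|\hat\phi_N|^2\to1$ on $(-\pi,\pi)$. As $\int|\hat\phi_N|^2=2\pi$, these functions converge in $L^1$ to the indicator of that interval. So $\Phi_N(t)\to\sin(\pi t)/(\pi t)$ uniformly.

If $\delta^*>0$, we may let $\delta\to0$ in (4.3), with $k=219$, to get $\sum_{i\ge0}2^{-i}\Phi_N(219\cdot2^{-i})\ge0$. But as $N\to\infty$ this sum tends to

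$$\frac1{219\pi}\sum_{i\ge0}\sin(219\pi2^{-i})=\frac{-0.63\ldots}{219\pi}<0 .$$

So $\delta^*>0$ is possible for only finitely many $N$. ∎

In conclusion, orthogonality, compact support, smoothness and the coiflet moment conditions are all compatible with positive weights, at the price of a low order of bias. The largest value of $\delta^*$ among continuous wavelets remains undetermined. In particular, we have not decided whether it can exceed $1/2$.
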